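# Overwriting a matrix by a function of itself, with and without divisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination can replace a matrix by its inverse without using a second array. We ask for which other functions $f$ the replacement $A\leftarrow f(A)$ is possible, and whether elimination is needed. We give a deterministic algorithm, valid over any field, that overwrites an $n\times n$ matrix $A$ by $f(A)$ for any rational function $f$ defined at $A$. It uses $O(n)$ extra cells, whatever the degree of $f$, and $n^{4+o(1)}+O(n\deg f)$ operations. For a polynomial of fixed degree, $O(n^3)$ operations suffice.

Divisions are essential to these results. Over an infinite field, the least number of extra cells for squaring without divisions is $n^2/2+O(n)$, however much time is allowed. It is $\Theta(n^2)$ for every polynomial of degree at least two with nonzero derivative. For these polynomials, a straight-line program with divisions still needs $\lfloor n/2\rfloor-1$ extra cells, provided that it can be run on at least one matrix of each spectrum.

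## 1. Introduction

Powers, polynomials and inverses of a square matrix are basic operations of exact linear algebra. For a large dense matrix, memory can be as limiting as time, and it matters whether the result can take the place of the input.

Jeannerod, Pernet and Storjohann (2011) showed that the CUP decomposition, and with it the inverse, can be computed with $O(1)$ extra field elements outside of matrix products. They also performed $B\leftarrow AB$ in place by first factoring $A$, thus using divisions to evaluate a polynomial map. Two questions follow. Which functions of a matrix, besides the inverse, can be evaluated on the storage of their argument? Do divisions really save memory there? Already $A\leftarrow A^2$ differs from inversion: it cannot be undone, and each entry of $A$ is needed by a whole row and a whole column of the result.

To our knowledge these questions have not been studied. Boyer et al. (2009) compute $C\leftarrow AB$ in subcubic time without temporaries, and Dumas and Grenet (2024) do the same for $C\leftarrow C+AB$ and $C\leftarrow C+A^2$. In each case $C$ is a separate array. For general polynomials, Van Loan (1979) and Hoffman et al. (2017) reduce the storage of the method of Paterson and Stockmeyer (1973) to a constant number of matrices. Horner's rule, applied one column at a time, needs $n^2+O(n)$ extra cells. The closest work is that of Cook et al. (2025). Over small finite fields, they overwrite $x$ by $Ax$ and $A$ by $A^{-1}$, with the help of a borrowed memory of polynomial size that must be restored.

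We prove the following results.

1. Over any field, $A$ can be overwritten by $f(A)$ with $O(n)$ extra cells, for every rational function $f$ defined at $A$. The cost is $n^{4+o(1)}+O(n\deg f)$, and the space bound does not depend on $f$ (Proposition 3).
2. For a polynomial of degree $d$ and any $1\le b\le n$, it suffices to use $O(dnb)$ extra cells and $O(dn^3b^{\omega-3})$ operations (Proposition 4).
3. Over an infinite field, squaring without divisions needs at least $n^2/2-2n$ extra cells, and $n^2/2+n+1$ are enough (Proposition 7). Without divisions, every polynomial of degree at least two with $f'\ne0$ needs $\Omega(n^2)$ extra cells (Proposition 8).
4. Let $f$ be rational of degree at least two, with $f'\neq0$. A straight-line program with divisions needs $\lfloor n/2\rfloor-1$ extra cells if it can be run on some matrix of each spectrum avoiding the poles of $f$ (Proposition 9).

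The lower bounds hold for any running time. By Strassen (1973), divisions give at most a constant factor in time for quadratic maps. For squaring, they reduce the extra memory from quadratic to linear. We do not know whether the hypothesis on spectra in the fourth result can be removed for polynomial-time algorithms.

### 1.1. Notation and definitions

We work over a field $K$ with algebraic closure $\overline K$. Indices start at zero, $e_i$ is a unit vector, and $E_{ij}$ is a matrix unit. A matrix is *Hessenberg* if it is zero below its first subdiagonal. A rational function $f=p/q$, with $p$ and $q$ coprime, has degree $d=\max(\deg p,\deg q)$. It is *defined at* $A$ if $q(A)$ is invertible.

**Definition 1.** A *cell* holds one element of $K$. An algorithm *overwrites $A$ by $f(A)$ with $s$ extra cells* if it uses $n^2+s$ cells, starts with $A$ in an array of $n^2$ of them, and ends with $f(A)$ in that array.

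The coefficients of $f$ are read-only constants. Temporaries used by matrix products are counted in $s$. Our algorithms with divisions also store $O(n)$ indices.

We fix $2<\omega\le3$ such that $b\times b$ matrices can be multiplied with $O(b^\omega)$ operations and $O(b^2)$ cells. We write $\mathsf M(m)$ for the cost of a product modulo a monic polynomial of degree $m$ using $O(m)$ cells, and assume that $\mathsf M(m)/m$ is nondecreasing. One can take $\mathsf M(m)=m^{1+o(1)}$ (von zur Gathen and Gerhard, 1999, Chapters 8 and 9).

### 1.2. Organization of the article

Section 2 prepares two changes of basis that fit in the available memory. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 compares them, and Section 6 concludes.

## 2. Basic building blocks

Let $c$ be the coordinate vector of some vector in a given basis, with $c_j\neq0$. If this vector replaces the $j$th basis vector, any coordinate vector $y$ becomes $y'$, where
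$$y'_j=y_j/c_j,\qquad y'_i=y_i-c_i\,y'_j\quad(i\ne j).$$
We call this Gauss–Jordan step $\mathtt{Exchange}(c,j)$. Given a copy of $c$, it overwrites $y$ in $O(n)$ operations.

### 2.1. A Krylov basis on the storage of the input

We use the classical reduction to block triangular form with companion diagonal blocks (Danilevsky, 1937; Keller-Gehrig, 1985), arranged so that the form and the change of basis share one array.

We maintain a permutation $\pi$ and put $u_i=e_{\pi(i)}$. We construct vectors $v_0,v_1,\dots$ and a set $S\ni0$ of *starts*, with
$$v_i=u_i\quad(i\in S),\qquad v_i=Av_{i-1}\quad(i\notin S).$$
The starts cut the indices into consecutive *chains*. Below, $A$ always means the input matrix, and "column $i$" means the current content of column $i$ of the array.

**Algorithm 1: `Chains`$(A)$**

*Data:* an $n\times n$ matrix $A$. *Result:* $(\pi,S)$.

1. Set $\pi\leftarrow\mathrm{id}$, $S\leftarrow\{0\}$, $\sigma\leftarrow0$.
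2. For $j=1,\dots,n-1$:
   - If column $\sigma$ is zero in rows $j,\dots,n-1$, add $j$ to $S$ and set $\sigma\leftarrow j$.
   - Otherwise:
     - (a) Choose $i\ge j$ such that column $\sigma$ is nonzero in row $i$. Swap rows $i,j$, columns $i,j$, and $\pi(i),\pi(j)$.
     - (b) Copy column $\sigma$ to $c$. Compute the coordinates $y$ of the image under $A$ of the vector with coordinates $c$.
     - (c) Write $y$ in column $\sigma$ and $e_j$ in column $j$. Apply $\mathtt{Exchange}(c,j)$ to all columns.

**Proposition 1.** *Algorithm 1 uses $O(n^3)$ operations and $O(n)$ extra cells. It defines a basis $(v_i)$ in which $A$ has a block upper triangular matrix $F$, with one companion block for each chain. On exit, column $i\notin S$ holds the coordinates of $u_i$ in this basis. Column $\sigma\in S$ holds the column of $F$ whose index ends the chain starting at $\sigma$.*

*Proof.* Before iteration $j$, the family $(v_0,\dots,v_{j-1},u_j,\dots,u_{n-1})$ is a basis, and $\langle v_0,\dots,v_{i-1}\rangle$ is invariant under $A$ for every $i\in S$. Moreover, column $i$ holds the coordinates in this basis of

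- $Au_i$, if $i\ge j$;
- $u_i$, if $i<j$ and $i\notin S$;
- $Av_t$, if $i\in S$ and $t$ is the current end of the chain starting at $i$.

This is true for $j=1$. In general, column $\sigma$ represents $Av_{j-1}$. In the first case of the loop, $\langle v_0,\dots,v_{j-1}\rangle$ is therefore invariant, and taking $v_j=u_j$ preserves the description.

In the second case, $v_j=Av_{j-1}$ can replace $u_j$ after the swap. The image of each basis vector is either stored or equal to the next basis vector, so step (b) costs $O(n^2)$. Step (c) records $Av_j$ and $u_j$, and passes to the new basis at the same cost. The description for $j=n$ is the statement. ∎

**Example 1.** For $n=5$ and $S=\{0,3\}$, the matrix $F$ and the array have the following shapes. The symbol $\circ$ marks the coordinates of $u_1,u_2,u_4$.
$$
F=\begin{bmatrix}&&*&&*\\1&&*&&*\\&1&*&&*\\&&&&*\\&&&1&*\end{bmatrix},
\qquad
\begin{bmatrix}*&\circ&\circ&*&\circ\\ *&\circ&\circ&*&\circ\\ *&\circ&\circ&*&\circ\\&\circ&\circ&*&\circ\\&\circ&\circ&*&\circ\end{bmatrix}.
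$$

### 2.2. A Hessenberg basis with a description of linear size

A function of a companion matrix is usually dense. We make it Hessenberg by a change of basis that is never written down. Recomputing such a basis on demand is the idea used by Cook et al. (2025) for $x\leftarrow Ax$. In place of their borrowed memory we use Samuelson's recurrence for characteristic polynomials (see Berkowitz, 1984).

**Proposition 2.** *Let $g$ be monic of degree $m\ge1$, let $h\in K[x]/(g)$, and let $M_h$ be the matrix of multiplication by $h$ in the basis $1,\dots,x^{m-1}$. There is an invertible matrix $Q$ with first column $e_0$ such that $Q^{-1}M_hQ$ is Hessenberg. With $O(m)$ cells and indices one can*

- *compute a description of $Q$ in $O(m^3\mathsf M(m))$ operations, and*
- *from this description, compute $Qy$ or $Q^{-1}y$ in $O(m^2\mathsf M(m))$ operations.*

*Proof.* For $a=0,\dots,m-1$ in turn, examine $x^a,x^ah,x^ah^2,\dots$ modulo $g$. Accept each of these until one depends linearly on the vectors accepted so far. Let $\ell_a\ge0$ be the number accepted for this value of $a$.

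The accepted vectors form a basis, since their span contains every $x^a$. They are the columns of $Q$, and the first is $1$. Multiplying an accepted vector by $h$ gives either the next one or a combination of those accepted up to that point. Hence $Q^{-1}M_hQ$ is Hessenberg. At most $2m$ vectors are examined, and it remains to implement the dependence tests.

Let $Q_j$ consist of the first $j$ accepted vectors. With the current values of the $\ell_a$,
$$Q_jy=\sum_a x^a\sum_{i<\ell_a}y_{a,i}\,h^i \bmod g .$$
Horner's rule evaluates this with $O(m\mathsf M(m))$ operations and $O(m)$ cells.

We maintain a list $\rho$ of $j$ rows of $Q_j$ that form an invertible matrix $G$, together with $\chi_j(z)=\det(zI-G)=\sum_l c_lz^l$. Initially $\chi_0=1$. A product by $G$ is read off from a product by $Q_j$. By the Cayley–Hamilton theorem,
$$G^{-1}=-c_0^{-1}\sum_{l\ge1}c_lG^{l-1},$$
so a product by $G^{-1}$ costs $O(m^2\mathsf M(m))$.

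A candidate $v$ is dependent exactly when the residual $v-Q_jG^{-1}v_\rho$ is zero, where $v_\rho$ is its restriction to the rows in $\rho$. Otherwise, append to $\rho$ a row in which the residual is nonzero. The new submatrix
$$\begin{bmatrix}G&v_\rho\\ r&\alpha\end{bmatrix}$$
is invertible, because its Schur complement is that entry of the residual. Its characteristic polynomial is
$$\chi_{j+1}(z)=(z-\alpha)\chi_j(z)-\sum_{0\le i<l\le j}c_l\,(rG^iv_\rho)\,z^{l-1-i}.$$
Since $r$ is a row of $Q_j$, all the scalars $rG^iv_\rho$ are obtained from $j$ products by $Q_j$. Each test and update thus costs $O(m^2\mathsf M(m))$.

The final description consists of $g$, $h$, the $\ell_a$, $\rho$ and $\chi_m$. At the end $G$ is $Q$ with its rows permuted, which gives the claim about $Q^{-1}$. ∎

## 3. Matrix functions: algorithms

### 3.1. Arbitrary rational functions

Evaluating a polynomial at a matrix through companion blocks is standard (see Giesbrecht, 1995). The difficulty here is to return to the original basis, because the change of basis occupies the cells that the result must fill.

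We first pass to a second basis in which $f(A)$ is Hessenberg. Its vectors can then be traded for unit vectors, one at a time from the last to the first. Each trade frees one column of the array and produces one column of the result.

**Algorithm 2: `MatFun`$(A,f)$**

*Data:* an $n\times n$ matrix $A$, and $f=p/q$ defined at $A$. *Ensures:* $A\leftarrow f(A)$.

1. Set $(\pi,S)\leftarrow\mathtt{Chains}(A)$. For $\sigma\in S$, let $g_\sigma$ be the polynomial of the corresponding companion block.
2. Compute $\chi=\prod_\sigma g_\sigma$ and $h=p/q\bmod\chi$.
3. For each $\sigma$, compute the description of the matrix $Q_\sigma$ given by Proposition 2 for $g_\sigma$ and $h\bmod g_\sigma$. Write $Q=\mathrm{Diag}(Q_\sigma)$ and $H=Q^{-1}h(F)Q$. Neither matrix is stored.
4. Multiply each column $i\notin S$ by $Q^{-1}$. Set $z\leftarrow0$.
5. For $j=n-1,\dots,0$:
   - (a) If $j\in S$, set $c\leftarrow e_j$. Otherwise choose $i\le j$, $i\notin S$, such that column $i$ is nonzero in row $j$; swap columns $i,j$ and $\pi(i),\pi(j)$; and copy column $j$ to $c$.
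   - (b) Compute $y=H\,(c_0,\dots,c_j,0,\dots,0)^T$, and put $y_n=0$.
   - (c) Write in column $j$ the vector
     $$(y_0,\dots,y_j,0,\dots,0)^T+y_{j+1}\,z+\sum_{l>j}c_l\cdot(\text{column }l).$$
   - (d) Set $z\leftarrow e_j$. Apply $\mathtt{Exchange}(c,j)$ to $z$ and to all columns, except those whose index is a start smaller than $j$.
6. Permute the rows and columns so that entry $(i,j)$ moves to $(\pi(i),\pi(j))$.

**Proposition 3.** *Let $K$ be any field and let $f$ be a rational function of degree $d$ defined at $A\in K^{n\times n}$. Algorithm 2 overwrites $A$ by $f(A)$ with $O(n)$ extra cells and $O(n^3\mathsf M(n)+nd)$ operations. The implied constants do not depend on $f$.*

*Proof.* The polynomial $\chi$ is the characteristic polynomial of $A$. It is coprime to $q$, and $B:=f(A)$ equals $h(A)$.

Put $w_j=\sum_iQ_{ij}v_i$. The matrix of $B$ in the basis $(w_j)$ is $H$. It is block upper triangular with Hessenberg diagonal blocks, so it is Hessenberg. The first column of each $Q_\sigma$ is $e_0$, which gives
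$$w_\sigma=v_\sigma=u_\sigma\qquad(\sigma\in S).\tag{1}$$
The swaps in step 5 do not involve starts, so (1) remains true.

We claim that the following holds before iteration $j$ of step 5.

- The family $(w_0,\dots,w_j,u_{j+1},\dots,u_{n-1})$ is a basis.
- In this basis, column $i$ represents $Bu_i$ if $i>j$, and $u_i$ if $i\le j$ and $i\notin S$.
- If $j<n-1$, then $z$ represents $w_{j+1}$.
- The columns $\sigma\le j$ with $\sigma\in S$ are as Algorithm 1 left them.

Step 4 establishes the claim for $j=n-1$. Assume it for $j$.

If $j\notin S$, the choice in (a) is possible. Some $u_i$ has a nonzero $j$th coordinate, since the $u_i$ span $K^n$. Those with $i>j$ or $i\in S$ are, by (1), basis vectors other than the $j$th, so they are excluded. Whether or not $j$ is a start, after (a) the vector $c$ represents $u_j$ and $c_j\ne0$.

The product in (b) involves only the chains up to the one containing $j$. Their span is invariant under $Q$ and $F$, and the action of $F$ on it is given by the columns $\sigma\le j$ with $\sigma\in S$. These are intact, so (b) can be carried out.

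As $H$ is Hessenberg, $y_l=0$ for $l>j+1$. Therefore
$$Bu_j=\sum_{l\le j}y_lw_l+y_{j+1}w_{j+1}+\sum_{l>j}c_l\,Bu_l,$$
where the middle term is absent if $j=n-1$. This is the vector stored in (c). Step (d) records $w_j$ in $z$ and replaces $w_j$ by $u_j$ in the basis, which proves the claim for $j-1$.

After the last iteration the array is the matrix of $B$ in the basis $(u_i)$, and step 6 turns it into $B$.

For the cost, Horner's rule reduces $p$ and $q$ modulo $\chi$ in $O(n(d+1))$ operations. The rest of step 2 takes $O(n^2)$ operations with the extended Euclidean algorithm, keeping only its last two rows. Both use $O(n)$ cells.

The chain lengths sum to $n$. Hence step 3 costs $O(n^3\mathsf M(n))$, its descriptions occupy $O(n)$ cells in total, and a product by $Q^{\pm1}$ costs $O(n^2\mathsf M(n))$. A product of a vector by $h(F)$ costs $O(n^3)$ by Horner's rule. Steps 4 and 5 perform $O(n)$ such products and $O(n^3)$ other operations, and hold a constant number of vectors at a time. ∎

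For a power $A^e$, binary powering modulo $\chi$ replaces the term $nd$ by $\mathsf M(n)\log e$.

### 3.2. Polynomials of small degree

For a polynomial of small degree the second change of basis is unnecessary, and the work can be grouped into matrix products. We use a block version of the Hessenberg reduction that stores its multipliers in the eliminated positions (Martin and Wilkinson, 1968).

We need the PLE decomposition of Jeannerod et al. (2011, Section 5). It writes an $m\times b$ matrix, $m\ge b$, as $PLE$ with $O(mb^{\omega-1})$ operations and $O(mb)$ cells. Here $P$ is a product of at most $b$ transpositions, and $E$ is zero below its first $b$ rows. The matrix $L$ is unit lower triangular and agrees with the identity outside its first $b$ columns, which we call its *multipliers*.

Cut the array into $\nu\times\nu$ blocks of size $b$, where $\nu=\lceil n/b\rceil$. The last block row and column may be smaller.

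**Algorithm 3: `MatPol`$(A,f,b)$**

*Data:* $A$, a polynomial $f$ of degree $d\ge1$, and $1\le b\le n$. *Ensures:* $A\leftarrow f(A)$.

1. For $k=0,\dots,\nu-3$:
   - Decompose the part of block column $k$ below block row $k$ as $P_kL_kE_k$.
   - With $G_k=\mathrm{Diag}(I,P_kL_k)$, replace the current matrix $X$ by $G_k^{-1}XG_k$.
   - Keep the multipliers of block rows $k+1,\dots,k+d$ in extra cells. Keep the others in their own rows of block column $k$.

   Call the resulting matrix $H$.
2. For $c=\nu-1,\dots,0$, compute block column $c$ of $f(H)$ in extra cells by Horner's rule. Then copy block column $c+d-1$ of $f(H)$, if it exists, to the array, leaving the multipliers untouched. After the loop, copy the pending block columns in the same way.
3. For $k=\nu-3,\dots,0$:
   - Move the multipliers remaining in block columns $\ge k+1-d$ to extra cells, and write zeros in their place.
   - Replace the current matrix $X$ by $G_kXG_k^{-1}$, and discard $G_k$.

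A position that holds a multiplier stands for a zero entry of the current matrix.

**Proposition 4.** *Over any field, Algorithm 3 overwrites $A$ by $f(A)$ with $O(dnb)$ extra cells and $O(dn^3b^{\omega-3})$ operations.*

*Proof.* Multiplication by $G_k^{\pm1}$ combines only block rows $>k$ when done on the left, and only block columns $>k$ when done on the right. Iteration $k$ of step 1 therefore clears block column $k$ below block row $k+1$ and leaves the earlier block columns unchanged. So $H$ is block Hessenberg, and $A=GHG^{-1}$ with $G=G_0\cdots G_{\nu-3}$.

In the computation of block column $c$ of $f(H)$, the iterate after $i$ products by $H$ is zero below block row $c+i$. The computation thus reads only block columns $\le c+d-1$ of $H$, and step 2 overwrites nothing that is still needed. The result is zero below block row $c+d$, so it does not meet the stored multipliers.

Block columns $c\le k-d$ of $f(H)$ are zero in block rows $>k$. They are therefore unchanged by the iterations of step 3 with index at least $k$, and their multipliers may stay in the array until then. The final matrix is $Gf(H)G^{-1}=f(A)$.

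Step 1 sets aside $O(\nu db^2)$ cells. Steps 2 and 3 hold $O(d)$ further block columns. There are $O(\nu)$ decompositions and similarities, and $O(d\nu)$ Horner steps. Each costs $O(\nu^2b^\omega)$ operations and needs $O(nb)$ temporary cells. ∎

For fixed $f$, the choice $b=1$ gives $O(n)$ cells and $O(n^3)$ operations. For any fixed $\varepsilon>0$ and large $n$, taking $b$ proportional to $n$ gives $\varepsilon n^2$ cells and $O(n^\omega)$ operations.

## 4. Lower bounds on the space complexity

### 4.1. Programs and their differentials

**Definition 2.** A *program* for $f$ with $s$ extra cells is a finite sequence of instructions on $n^2+s$ cells. Each instruction overwrites one cell by the sum, difference, product or quotient of two operands, which are cells or constants of $K$. Started on a matrix $A$ of indeterminates and $s$ zeros, it never divides by the zero function and ends with $f(A)$ in the array. It is *defined at* $A_0\in\overline K^{n\times n}$ if running it on $A_0$ causes no division by zero.

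Suppose that $K$ is infinite, and consider an algorithm with tests of any kind and finitely many branches for each $n$. Some branch is followed by a Zariski dense set of inputs, and the instructions on that branch form a program. If the algorithm has no divisions, this program is defined everywhere. Propositions 7 and 8 therefore apply to such algorithms, even with unlimited memory for indices.

Over a finite field, they apply to algorithms that remain correct over $\overline K$. Some such restriction is needed, since every map on a finite alphabet can be computed in place by suitable assignments (Burckel et al., 2014).

In proving lower bounds we may take $K=\overline K$. We append instructions that set the extra cells to zero, and write $\varphi_t(A)$ for the contents of all the cells after $t$ instructions, $0\le t\le T$. We write $Df(A_0)$ for the differential of $A\mapsto f(A)$ at $A_0$.

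**Proposition 5.** *Suppose that $f$ and the program are defined at $A_0$, and put $N_t=\ker D\varphi_t(A_0)$. Then*
$$0=N_0\subseteq N_1\subseteq\dots\subseteq N_T=\ker Df(A_0),$$
*and the dimension grows by at most one at each step.*

*Proof.* By the chain rule, an instruction replaces one row of the Jacobian matrix by a linear combination of its rows. Also $\varphi_0(A)=(A,0)$ and $\varphi_T(A)=(f(A),0)$. ∎

Once a direction has been lost to first order, the memory must already account for all its second-order effects on the output. The next statement makes this precise. For a polynomial $f$, let $\beta(X,Y)$ be the coefficient of $\epsilon\delta$ in $f(A_0+\epsilon X+\delta Y)$, computed modulo $\epsilon^2$ and $\delta^2$.

**Proposition 6.** *Let a program for a polynomial $f$ have $s$ extra cells and be defined at $A_0$. For each $j\le\dim\ker Df(A_0)$ there is a subspace $U\subseteq\ker Df(A_0)$ of dimension $j$ with the following property. For every linear map $\theta$ that vanishes on the image of $Df(A_0)$,*
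$$\dim\big\langle\,\theta\beta(X,Y):X\in U,\ Y\in K^{n\times n}\big\rangle\le s+j.$$

*Proof.* Choose $t$ with $\dim N_t=j$, and take $U=N_t$. The remaining instructions define a rational map $\psi$ from $K^{n^2+s}$ to $K^{n\times n}$. It is regular at $a=\varphi_t(A_0)$, and $\psi(\varphi_t(A))=f(A)$.

For $X\in U$, the coefficient of $\epsilon$ in $\varphi_t(A_0+\epsilon X+\delta Y)$ is zero. Hence
$$\varphi_t(A_0+\epsilon X+\delta Y)=a+\delta(y+\epsilon z)$$
for some vectors $y,z$. Applying $\psi$ and using $\delta^2=0$ gives $\beta(X,Y)=D\psi(a)z$.

The span in question thus lies in the image of $\theta\circ D\psi(a)$. This map vanishes on the image of $D\varphi_t(A_0)$, which has dimension $n^2-j$. Its rank is at most $(n^2+s)-(n^2-j)=s+j$. ∎

### 4.2. Programs without divisions

**Proposition 7.** *In any characteristic, a program for $A\leftarrow A^2$ that is defined at the zero matrix has at least $n^2/2-2n$ extra cells. This applies to every program without divisions. There is a program without divisions that has at most $n^2/2+n+1$ extra cells.*

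*Proof.* For the lower bound we may assume $n\ge5$. At $A_0=0$ we have $Df(A_0)=0$ and $\beta(X,Y)=XY+YX$. Apply Proposition 6 with $\theta$ the identity and $j=\lfloor n^2/4\rfloor+n+1$. Let
$$W=\{Z: XZ+ZX=0\text{ for all }X\in U\}.$$
Since $\operatorname{tr}(Z(XY+YX))=\operatorname{tr}((ZX+XZ)Y)$, the space $W$ is the orthogonal of the span of the $\beta(X,Y)$ for the trace form. Thus
$$s\ge n^2-j-\dim W.\tag{2}$$

We now show that two anticommuting spaces cannot both have dimension much above $n^2/4$. This is an analogue of the bound of Schur (1905) for commuting matrices.

Grade the matrix algebra by giving $E_{ab}$ the weight $2^a-2^b$. The off-diagonal units have distinct nonzero weights. Let $U'$ and $W'$ be spanned by the components of highest weight of the nonzero elements of $U$ and $W$. They have the same dimensions as $U$ and $W$, and each is spanned by diagonal matrices and off-diagonal units. Taking highest components in $XZ+ZX=0$ shows that $U'$ and $W'$ anticommute.

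The space $U'$ contains at least $j-n>n^2/4$ off-diagonal units. Let $I$ and $J$ be the sets of their row and column indices. Then $|I||J|>n^2/4$, so $|I|+|J|\ge n+1$.

For $a\ne b$ and $k\ne l$, the matrix $E_{ab}E_{kl}+E_{kl}E_{ab}$ is zero only if $k\ne b$ and $l\ne a$. So every off-diagonal unit $E_{kl}\in W'$ has $k\notin J$ and $l\notin I$. It follows that
$$\dim W\le(n-|J|)(n-|I|)+n\le\frac{(n-1)^2}{4}+n.$$
By (2), $s\ge n^2/2-3n/2-5/4\ge n^2/2-2n$.

The upper bound is a pebbling schedule. At stage $k=0,\dots,n-1$, open an accumulator for each entry of row $k$ or column $k$ of $A^2$ that does not yet have one. Then take in turn the inputs $a_{ij}$ with $\max(i,j)=k$. Add to the accumulators all the products involving $a_{ij}$ that have not yet been added, and free its cell.

These products belong to row $i$ or column $j$ of $A^2$, so their accumulators are open. Each product is added before either factor is freed. With one cell for the current product, the number of extra cells at stage $k$ is at most
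$$2(k+1)n-(k+1)^2-k^2+1=\frac{n^2}{2}+n+\frac12-2\Big(k-\frac{n-1}{2}\Big)^2 .$$
A final permutation of the cells puts the result in the array. ∎

For other polynomials we choose a different point $A_0$. Put
$$\gamma(u,v)=\frac{f(u)-f(v)}{u-v},\qquad\gamma(u,u)=f'(u).$$
At a diagonal matrix $\Lambda=\mathrm{Diag}(\lambda_i)$ one has
$$Df(\Lambda)\,E_{ab}=\gamma(\lambda_a,\lambda_b)\,E_{ab}.\tag{3}$$
This is clear for constants and for $f=x$, and it is preserved by sums, products and inverses. So it holds for every rational $f$ defined at $\Lambda$.

**Proposition 8.** *Let $f$ be a polynomial of degree at least two with $f'\ne0$. Every program for $f$ without divisions has at least $(n-1)^2/32-1/2$ extra cells.*

*Proof.* Assume $n\ge2$. Since $f$ has finitely many critical values, there are $\lambda\ne\mu$ with $f(\lambda)=f(\mu)$ and $f'(\lambda)f'(\mu)\ne0$. Let $m=\lfloor n/2\rfloor$ and $A_0=\mathrm{Diag}(\lambda I_m,\mu I_{n-m})$.

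By (3), the image of $Df(A_0)$ consists of the block diagonal matrices. Its kernel consists of the matrices $X$ whose only nonzero blocks are $X_{12}$ and $X_{21}$. For such $X$ and $Y=\mathrm{Diag}(Y_1,Y_2)$, expanding the monomials of $f$ gives
$$\beta(X,Y)_{12}=\partial_u\gamma(\lambda,\mu)\,Y_1X_{12}+\partial_v\gamma(\lambda,\mu)\,X_{12}Y_2=\frac{f'(\lambda)Y_1X_{12}-f'(\mu)X_{12}Y_2}{\lambda-\mu}.$$
The formula for the other off-diagonal block is symmetric.

Let $e$ be an integer nearest to $m/4$, and apply Proposition 6 with $j=2e^2$. The projection of $U$ on one of the two off-diagonal blocks has dimension at least $e^2$. Take this projection for $\theta$.

Let $r$ and $c$ be the dimensions of the sums of the row spaces and of the column spaces of the matrices in $\theta U$. Then $rc\ge e^2$. The left multiples of these matrices span a space of dimension at least $mr$, and their right multiples span one of dimension at least $mc$. Both spaces lie in the span of the $\theta\beta(X,Y)$, as one sees by taking $Y_2=0$ or $Y_1=0$. Hence
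$$s\ge me-2e^2=\frac{m^2}{8}-2\Big(e-\frac m4\Big)^2\ge\frac{m^2}{8}-\frac12 .$$
∎

Horner's rule by columns shows that the order $n^2$ is attained.

### 4.3. Programs with divisions

A program with divisions may be undefined at the matrices used above, which have repeated eigenvalues. We now use only matrices with distinct eigenvalues.

**Definition 3.** A program for $f=p/q$ *accepts every spectrum* if, for each monic $\chi\in\overline K[x]$ of degree $n$ coprime to $q$, it is defined at some matrix with characteristic polynomial $\chi$.

Consider Algorithm 3 with $b=1$. Its branch without row swaps divides only by successive subdiagonal entries, and on a companion matrix these all equal $1$. That program therefore accepts every spectrum.

We use Macaulay's bound on determinantal loci (Eagon and Northcott, 1962). For an $r\times c$ matrix of regular functions on an irreducible variety, with $r\ge c$, every irreducible component of the locus where the rank is less than $c$ has codimension at most $r-c+1$.

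**Proposition 9.** *Let $f$ be a rational function of degree at least two with $f'\ne0$. A program for $f$ that accepts every spectrum has at least $\lfloor n/2\rfloor-1$ extra cells.*

*Proof.* Let $k=\lfloor n/2\rfloor$, and assume $k\ge1$. Let $\Omega$ be the open set of pairs $(P,\lambda)\in\mathrm{GL}_n\times K^n$ such that no $\lambda_i$ is a pole or a critical point of $f$, and the program is defined at $A=P\,\mathrm{Diag}(\lambda)P^{-1}$. The linear map
$$\Theta_t:X\mapsto D\varphi_t(A)(PXP^{-1})$$
is an $(n^2+s)\times n^2$ matrix of regular functions on $\Omega$.

Call an equality $f(\lambda_a)=f(\lambda_b)$ with $a\ne b$ a *coincidence*. By (3) and Proposition 5,
$$\ker\Theta_t\subseteq\ker\Theta_T=\langle E_{ab}:a\ne b,\ f(\lambda_a)=f(\lambda_b)\rangle.\tag{4}$$

*A symmetric family of inputs.* All but finitely many values of $f$ have at least two preimages. So the set of $(u,v)$ with $u\ne v$ and $f(u)=f(v)$ contains an irreducible curve $\Gamma$. The fibres of $f$ are finite, so $f(u)$ is not constant on $\Gamma$. Define
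$$Z=\{(P,\lambda)\in\Omega:(\lambda_{2i},\lambda_{2i+1})\in\Gamma\text{ for }0\le i<k\}.$$
A general choice of $k$ points of $\Gamma$, and of one more eigenvalue if $n$ is odd, gives $n$ distinct noncritical eigenvalues whose only coincidences are the $k$ pairs. By hypothesis, $Z$ has a point with these eigenvalues. Being open in $\mathrm{GL}_n\times\Gamma^k\times K^{n-2k}$, the set $Z$ is irreducible. We can therefore choose $z\in Z$ with no other coincidences, at which every $\Theta_t$ has its maximal rank on $Z$.

For $I\subseteq\{0,\dots,k-1\}$, put
$$W_I=\langle E_{2i,2i+1},\,E_{2i+1,2i}:i\in I\rangle.$$
Permuting the $k$ pairs, together with the corresponding columns of $P$, preserves $Z$ and $A$ and permutes the spaces $W_I$. Consequently the property

> $(*)$ at every point of $Z$, the kernel of $\Theta_t$ meets $W_I$ nontrivially

depends only on $t$ and $|I|$.

*The first loss of rank.* Let $t$ be the first time at which $\ker\Theta_t(z)\ne0$. By Proposition 5 this kernel is a line. By the choice of $z$, the set $Z$ lies in the locus where $\Theta_t$ is not injective. Let $C$ be an irreducible component of this locus that contains $Z$. Macaulay's bound gives $\operatorname{codim}C\le s+1$.

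A coincidence that holds on all of $C$ holds at $z$, so it is one of the $k$ pairs. Let $I$ be the set of these pairs. Their equations involve disjoint variables and define a set of codimension $|I|$. Hence
$$|I|\le s+1 .$$

On a dense open subset of $C$ there are no other coincidences. There, (4) shows that $\Theta_t$ is not injective on $W_I$. This is a closed condition, so it holds on all of $C$, and $(*)$ holds for $I$.

By symmetry, the line $\ker\Theta_t(z)$ lies in $W_{I'}$ for every $I'$ with $|I'|=|I|$. If $|I|<k$, these spaces have zero intersection. So $|I|=k$, and $s\ge k-1$. ∎

## 5. Discussion

Table 1 collects the bounds. A rational function of degree one is obtained from affine maps and at most one inversion, so it is covered by the in-place inverse of Jeannerod et al. (2011).

| Function | Method or class | Extra cells | Operations |
|---|---|---|---|
| rational, degree $1$ | CUP, classical products | $O(1)$ | $O(n^3)$ |
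| rational, degree $d$ | Algorithm 2 | $O(n)$ | $O(n^3\mathsf M(n)+nd)$ |
| polynomial, degree $d$ | Algorithm 3 | $O(dnb)$ | $O(dn^3b^{\omega-3})$ |
| $x^2$ | best program without divisions | $n^2/2+O(n)$ | unrestricted |
| polynomial, $d\ge2$, $f'\ne0$ | best program without divisions | $\Theta(n^2)$ | unrestricted |
| fixed polynomial, $d\ge2$, $f'\ne0$ | best program accepting every spectrum | $\Theta(n)$ | unrestricted |

*Table 1: Extra memory for overwriting an $n\times n$ matrix $A$ by $f(A)$.*

The hypothesis in the last row is a real restriction. Algorithm 2 itself does not satisfy it: its generic branch divides by $\det Q$, which vanishes when $f$ identifies two distinct eigenvalues, and such inputs are sent to other branches.

The proof of Proposition 9 does say what a program with fewer than $\lfloor n/2\rfloor-1$ extra cells would have to do. For squaring with $n$ even, in characteristic other than two, it would have to divide by zero on every matrix with $n$ distinct eigenvalues occurring in opposite pairs.

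## 6. Conclusion

Over any field, every rational function of a matrix can be evaluated in polynomial time on the storage of its argument, with a constant number of additional vectors. Over an infinite field this is impossible without divisions, even for the square, where half of a second matrix is necessary and sufficient up to lower order terms.

Two questions remain open. Can an algorithm with arbitrary tests and divisions square a matrix over an infinite field in polynomial time with $o(n)$ extra cells? Can $O(n)$ extra cells and $O(n^\omega)$ operations be achieved together?
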